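# Collapse and spurious roots in doubly robust Poisson regression with completely missing covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Deng (2026) estimate a target regression coefficient from an augmented estimating equation when some covariates are recorded only in a source sample. We study how far their guarantees extend to the log link, using their working models with exactly evaluated imputation terms.

Suppose first that the density ratio is correctly modelled and nonincreasing in the outcome, the always-observed covariates are bounded, and imputation is Gaussian. Under moment conditions on the true data, we give a criterion for the existence of a consistent root that is sharp except at its boundary. Poisson regression with conditionally Gaussian missing covariates, and a shift in the observed covariates only, violates this criterion at every nonzero effect. On a large compact set, the equation then asymptotically has no root if the largest count belongs to the source. Otherwise it has one root, which converges to the regression that omits the missing covariates.

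We also construct an example with $d$ irrelevant covariates in which every model is correct, and count the roots in a bounded parameter set exactly. Spurious roots appear at a sharp threshold of order $d=\log^2 n$. A combination of three concave fits is consistent in both settings.

## 1 Introduction

Biobanks often record counts, such as hospital admissions or prescriptions, without recording the exposures that an investigator wishes to relate to them. Those exposures may be available in a smaller study of another population. Poisson regression is the usual model for counts, so it is a natural test of any method that combines the two samples.

Zhao and Wang (2026) treated linear regression with completely missing covariates under a sub-population shift assumption. Zhao and Deng (2026) extended the approach to a general inverse link. Their DRTL-CMC estimator solves an augmented equation of the kind introduced by Robins, Rotnitzky and Zhao (1994). In fixed dimension and under regularity conditions, it is root-$n$ consistent when either of two working models is correct. Their numerical work uses logistic regression. We ask which conditions are unavoidable for the log link, and what the equation does when they fail.

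Two features of the method matter here. The imputation model conditions on the outcome, so a linear imputation places the outcome inside an exponential. The augmentation then gives negative weights to the imputed source observations. The first feature can remove the correct root, and the second can create new ones.

Earlier work identifies related difficulties. Kang and Schafer (2007) showed that doubly robust estimators can perform badly when both working models are slightly wrong. In all our examples, the density-ratio model is correct and the true weights are bounded. Bartlett et al. (2015) studied the bias caused by incompatible imputation models, which augmentation with correct weights is intended to remove. Kiryo et al. (2017) observed that negative terms in an unbiased risk estimator can lead to severe overfitting.

Multiple roots have been studied by Reeds (1985) and Small, Wang and Yang (2000). Mei, Bai and Montanari (2018) matched sample and population critical points in nearly linear dimension, under tail assumptions that the log link does not meet in our examples. Domination of a sum of exponentials by its largest terms is also classical (Darling, 1952; Ben Arous, Bogachev and Molchanov, 2005). We know of no earlier result giving the limit or the exact root count obtained below.

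Our contributions are as follows:

- With bounded observed covariates and a correct density ratio that is nonincreasing in the outcome, we find the outcome tail condition that Gaussian imputation requires for consistency, apart from one boundary value. On the consistent side, we give an exact condition for the root-$n$ rate.
- For Poisson regression with conditionally Gaussian missing covariates and a shift in the observed covariates only, we show that on compact sets the estimator either fails to exist or sends the effect of the missing covariates to zero.
- In a correctly specified example with a binary missing covariate, we construct a bijection between roots and small subsets of the source sample. This yields a sharp dimension threshold of order $\log^2 n$.

## 2 Methodology

### 2.1 Problem Statement and Identification Assumption

The source sample contains $n$ independent copies of $(Y,X,Z)$, indexed by $i\le n$. An independent target sample contains $N=N(n)$ independent copies of $(Y,Z)$, indexed by $i>n$. Here $Y\ge0$, $X\in\mathbb R^p$, $Z\in\mathbb R^q$ and $Z_1=1$. Throughout, $n/(n+N)\to\rho\in(0,1)$.

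Write $\mathbb E_1,\mathbb E_0$ for source and target expectations and $\mathbb P_n,\mathbb P_N$ for the corresponding sample averages. We assume *sub-population shift*: the law of $X$ given $(Y,Z)$ is the same in both populations. The target-to-source density ratio is then a function $w(y,z)$.

Let $V=(X^\top,Z^\top)^\top$ and $\beta=(\beta_x^\top,\beta_z^\top)^\top$. Define

$$f_\beta=Y\beta^\top V-e^{\beta^\top V},\qquad L_0(\beta)=\mathbb E_0f_\beta .$$

The target parameter $\beta_0$ is the root of $\nabla L_0$, which we assume exists.

### 2.2 Working Models and the Doubly Robust Equation

We use the specifications of Zhao and Deng (2026). The density-ratio model is $\omega(y,z;\eta)=\exp(y\eta_y+z^\top\eta_z)$. Its fitted version $\widehat\omega$ uses the minimizer $\widehat\eta$ of

$$\mathbb P_n\,\omega(Y,Z;\eta)-\mathbb P_N(Y\eta_y+Z^\top\eta_z).$$

For continuous $X$, the imputation model is $\mathcal N_p(by+Dz,\Sigma)$, fitted by least squares in the source. For a binary $X$, it is a source logistic regression on $(Y,Z)$, with fitted probabilities $\widehat\pi_i$.

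Let $\bar f_\beta(Y,Z)$ be the exact integral of $f_\beta$ under the fitted imputation model. The DRTL-CMC equation for the log link is

$$\nabla\widehat L(\beta)=0,\qquad \widehat L(\beta)=\mathbb P_N\bar f_\beta+\mathbb P_n\,\widehat\omega\,(f_\beta-\bar f_\beta).\tag{1}$$

A *root* always means a solution of (1).

### 2.3 A Comparison Estimator

Let $\widehat\beta_{\rm IW}$, $\widehat\beta_{\rm IMP}$ and $\widehat\beta_{\rm WI}$ maximize the concave functions $\mathbb P_n\widehat\omega f_\beta$, $\mathbb P_N\bar f_\beta$ and $\mathbb P_n\widehat\omega\bar f_\beta$, respectively. Put

$$\widetilde\beta=\widehat\beta_{\rm IW}+\widehat\beta_{\rm IMP}-\widehat\beta_{\rm WI}.$$

Combining three fits in this way follows Chen and Chen (2000) and Kluger et al. (2025). We use it to separate failures of equation (1) from the difficulty of the estimation problem.

## 3 Theoretical Properties

### 3.1 A Sharp Condition for Double Robustness

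**Assumption 1.** The dimensions are fixed, imputation is Gaussian, and:

1. $Z$ is bounded and $w=\omega(\cdot\,;\eta_0)$ with $\eta_{y,0}\le0$;
2. $\mathbb E_1(Y^4+\|X\|^4)<\infty$, and $(Y,V)$ has a nonsingular second-moment matrix;
3. $\mathbb E_0e^{2\beta^\top V}<\infty$ for all $\beta$ near $\beta_0$.

Thus $w$ is bounded and correctly modelled, while the imputation model may be wrong. Let $(b,D,\Sigma)$ now denote the limit of the least-squares fit, and define

$$t_0=b^\top\beta_{x,0},\qquad \tau=\sup\{t:\mathbb E_0e^{tY}<\infty\}\in[0,\infty].$$

**Theorem 1.** *Under Assumption 1, $\widehat\beta_{\rm IW}-\beta_0=O_p(n^{-1/2})$, and the following hold for (1).*

1. *If $t_0<\tau$, some fixed ball around $\beta_0$ contains exactly one root with probability tending to one, and this root is consistent. It is root-$n$ consistent if and only if $\mathbb E_0(Y^2e^{2t_0Y})<\infty$.*
2. *If $t_0>\tau$, there is a fixed ball $B$ around $\beta_0$ such that $\limsup_n P(B\text{ contains no root})>0$. Hence no choice of root is consistent.*

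All three regimes occur for ordinary overdispersed counts. Take $Z=1$ and $w=1$. Let $e^X$ be gamma with shape $k$ and mean $\mu$, and let $Y\mid X$ be Poisson with mean $e^X$. Then $Y$ is negative binomial, $\operatorname{cov}(X,Y)=\mu/k$ and $\operatorname{var}(Y)=\mu(k+\mu)/k$. Consequently

$$t_0=1/(k+\mu),\qquad \tau=\log(1+k/\mu).$$

For $\mu=1$, the root is root-$n$ consistent at $k=2$ and consistent at a slower rate at $k=1$. At $k=1/2$ there is no consistent root.

### 3.2 Collapse under Gaussian Covariates

We next identify what the equation estimates in the standard Poisson model.

**Assumption 2.** The dimensions are fixed and imputation is Gaussian. The vector $Z$ is bounded with a nonsingular second-moment matrix, and $w=\exp(z^\top\eta_{z,0})$. In the target,

$$X\mid Z\sim\mathcal N_p(D_0Z,\Omega),\qquad Y\mid X,Z\sim\operatorname{Poisson}(e^{\beta_0^\top V}),$$

where $\Omega$ is positive definite and $\beta_{x,0}\ne0$.

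Put $\sigma^2=\beta_{x,0}^\top\Omega\beta_{x,0}$. With $e_1$ the first coordinate vector, define $\beta^\circ$ by

$$\beta_x^\circ=0,\qquad \beta_z^\circ=\beta_{z,0}+D_0^\top\beta_{x,0}+\tfrac12\sigma^2e_1 .$$

Since $\mathbb E_0(Y\mid Z)=\exp(Z^\top\beta_z^\circ)$, this is the coefficient obtained by leaving $X$ out of the regression.

**Theorem 2 (Collapse).** *Suppose Assumption 2 holds. Let $K$ be any compact convex set with $\beta^\circ$ in its interior, and let $M=\max_{i\le n+N}Y_i$. With probability tending to one, the maximum is attained at a single index $i^*$, and:*

1. *if $i^*$ is a source index, $K$ contains no root;*
2. *if $i^*$ is a target index, $K$ contains exactly one root $\widehat\beta$, which maximizes $\widehat L$ over $K$.*

*In the second case,*

$$\widehat\beta=\beta^\circ+o_p(1),\qquad \widehat b^\top\widehat\beta_x=\{1+o_p(1)\}\frac{\log n}{M}=\exp\big[-\{\sigma+o_p(1)\}\sqrt{2\log n}\big].$$

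*Both cases have probabilities bounded away from zero. If $w=1$, these probabilities tend to $\rho$ and $1-\rho$, respectively.*

The set $K$ may contain $\beta_0$, and the true effect may be arbitrarily large. Even for identical populations, augmentation turns the root-$n$ consistent weighting estimator into one that converges to a zero effect whenever it exists.

In this example, both expectations defining the population augmented equation diverge at $\beta_0$. Theorem 1 of Zhao and Deng (2026) must therefore be read with an integrability condition. We do not claim that their asymptotic theorems fail under their supplementary regularity conditions. Theorem 2 shows that any sufficient conditions must exclude this model.

### 3.3 Spurious Roots under Correct Specification

A different restriction appears when the dimension grows, even if imputation is correct.

**Assumption 3.** In the target, $X\sim\operatorname{Bernoulli}(1/2)$ and $Z=(1,G^\top)^\top$, where $G\sim\mathcal N_d(0,I)$ is independent of $X$. Moreover,

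$$Y\mid X,Z\sim\operatorname{Poisson}(e^{\alpha_0+\beta_{x,0}X}),\qquad w(y,z)\propto e^{y\eta_{y,0}},$$

with fixed $\alpha_0$, $\beta_{x,0}>0$ and $\eta_{y,0}\le0$. Imputation is logistic, and $d$ is at most a fixed power of $\log n$.

Bayes' rule gives

$$\operatorname{logit}P(X=1\mid y,z)=\beta_{x,0}y-e^{\alpha_0}(e^{\beta_{x,0}}-1).$$

The regression model and both working models are thus correct.

Write $\beta=(\beta_x,\alpha,\theta)$, where $\theta$ multiplies $G$ and has true value zero. Let $R=R_n$ satisfy $(\log n)^{-C_0}\le R\le\bar R$ for fixed $C_0,\bar R$. The parameter set is

$$\Theta=K_0\times\{\theta:\|\theta\|\le R\}.$$

Here $K_0\subset(0,\infty)\times\mathbb R$ is a compact rectangle whose interior contains $\{\beta_{x,0}\}\times[\alpha_0-\bar R^2/2,\alpha_0]$. Let $\mathcal U=\{i\le n:X_i=0\}$ be the set of unexposed source observations.

**Theorem 3 (Exact number of roots).** *Suppose Assumption 3 holds and*

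$$R^2d/\log^2n\to\kappa\in[0,\infty)\setminus\{1,2,\ldots\}.$$

*With probability tending to one, the number of roots in $\Theta$ is exactly*

$$\sum_{j=0}^{\lfloor\kappa\rfloor}\binom{|\mathcal U|}{j}.$$

*More precisely, with probability tending to one the following hold.*

1. *One root is consistent and is a strict local maximum of $\widehat L$. If $\kappa<1$, it maximizes $\widehat L$ over $\Theta$.*
2. *Each nonempty $S\subset\mathcal U$ with $|S|<\kappa$ gives one further root. Uniformly in $S$, it satisfies*
$$\Big\|\theta-\frac{\log n}{d}\sum_{i\in S}G_i\Big\|=o(R),\qquad \|\theta\|=\{\sqrt{|S|/\kappa}+o(1)\}R .$$
*The Hessian there is nonsingular and has exactly $|S|$ positive eigenvalues.*
3. *If $\kappa>1$, every maximizer of $\widehat L$ over $\Theta$ has $\|\theta\|=\{1-o(1)\}R$.*

For fixed $R$, the transition is at $d=R^{-2}\log^2n$. Just above it, there is one inconsistent root for each unexposed source observation, and maximizing $\widehat L$ is also inconsistent. A theorem asserting consistency of all roots in a fixed bounded set therefore cannot, in general, go beyond dimension of order $\log^2n$.

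### 3.4 Consistency of the Comparison Estimator

**Theorem 4.** *Under Assumption 1, whatever the values of $t_0$ and $\tau$, we have $\|\widetilde\beta-\beta_0\|=o_p(1)$. The same holds under Assumption 2 or Assumption 3.*

The comparison estimator also retains the other half of double robustness at the population level. When the imputation model is correct, the population IW and WI criteria coincide, and the population IMP criterion is $L_0$.

Proofs of Theorems 1–4 are given in the Appendix.

## 4 Discussion

For the log link, correct weights do not protect the augmented equation against an arbitrary imputation model. With Gaussian linear imputation, the protection depends on exponential moments of the outcome. The Poisson model with Gaussian covariates has none of positive order. Imputing from $\log(1+Y)$ makes the imputed terms grow polynomially in $Y$ and removes this particular divergence.

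The roots in Theorem 3 arise from the negative weights and persist under correct specification. They are saddle points, so a Hessian check distinguishes them from the consistent root. No such check detects the root in Theorem 2, which is the unique maximizer on $K$.

Our results concern the log link and exact integration. They do not cover bounded links, a fixed number of Monte Carlo imputations, or the behaviour of (1) at the boundary $t_0=\tau$.

## Appendix: Proofs

### A.1 Preliminaries

Write $\ell=\log n$, and let $c,C$ denote positive constants that may change between lines. For random quantities, $O(\cdot)$ and $o(\cdot)$ hold on events of probability tending to one, uniformly over the stated parameter range.

**Lemma 1.** *Suppose $\nabla^2F\preceq-cI$ on a closed ball of radius $r$, and the gradient at its centre has norm $g<cr$. Then $F$ has exactly one critical point in the ball, at distance at most $g/c$ from the centre.*

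*Proof.* The outward radial derivative at distance $s$ is at most $g-cs$. Hence the maximizer lies within $g/c$ of the centre. Strict concavity gives uniqueness. ∎

**Lemma 2.** *Under Assumption 1, all nuisance estimates are within $O_p(n^{-1/2})$ of their limits. Uniformly in $i\le n$,*

$$|\widehat\omega_i/w_i-1|\le O_p(n^{-1/2})(1+Y_i)=o_p(1).$$

*Under Assumption 3, with probability tending to one, all the errors $|\widehat\omega_i/w_i-1|$ and $|\widehat\pi_i-\pi_i|$ are at most $n^{-1/3}$, where $\pi_i=P(X=1\mid Y_i,Z_i)$.*

*Proof.* Put $T=(Y,Z^\top)^\top$. Under Assumption 1, fourth moments give the least-squares rates and $\max_i\|T_i\|=o_p(n^{1/4})$. The weight criterion has gradient $\mathbb P_nwT-\mathbb P_NT=O_p(n^{-1/2})$ at $\eta_0$. On a ball of radius $n^{-1/4}$, each weight changes by a factor $1+o(1)$, so the Hessian converges uniformly to $\mathbb E_0TT^\top$. Apply Lemma 1 to the negative of this convex criterion.

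Under Assumption 3, $\max_i\|T_i\|\le n^{o(1)}$. Both nuisance criteria have gradient $O_p(\sqrt{d/n})$ at the truth. Their Hessians there are within $O_p(d/\sqrt n)$ of their expectations. These expectations are uniformly positive definite, because $G$ is standard normal and independent of $(X,Y)$ in both populations. On a ball of radius $n^{-2/5}$, the Hessian weights change by a factor $1+o(1)$. Lemma 1 places both estimates in that ball, which proves the claim. ∎

For Gaussian imputation, integration gives

$$\widehat L=\widehat L_0-A,\qquad \widehat L_0(\beta)=\widehat\zeta^\top\beta-\mathbb P_n\widehat\omega e^{\beta^\top V},\qquad A(\beta)=\sum_{i=1}^{n+N}\nu_ie^{\chi_i(\beta)}.\tag{2}$$

Here $\nu_i=-\widehat\omega_i/n$ in the source and $\nu_i=1/N$ in the target. The exponents are

$$\chi_i(\beta)=\widehat t(\beta)Y_i+\beta_x^\top\widehat DZ_i+\beta_z^\top Z_i+\tfrac12\beta_x^\top\widehat\Sigma\beta_x,\qquad \widehat t(\beta)=\widehat b^\top\beta_x .$$

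Writing $\widehat V$ for the fitted conditional mean of $V$, the linear term satisfies

$$\widehat\zeta=\mathbb P_N(Y\widehat V)+\mathbb P_n\{\widehat\omega Y(V-\widehat V)\}=\mathbb E_0(YV)+o_p(1).$$

On compact sets, $\chi_i-\widehat tY_i$ and its first two derivatives are bounded uniformly in $i$.

### A.2 Proof of Theorem 1

**The case $t_0<\tau$.** Choose $t'\in(t_0,\tau)$ and a small ball $B$ around $\beta_0$. For $\beta\in B$ and imputation parameters near their limits, $\nabla f_\beta$, $\nabla\bar f_\beta$ and their first derivatives in all these parameters are bounded by

$$F=C\Big\{(1+Y^2)(1+e^{t'Y})+Y\|V\|+\|V\|^2\sup_{\beta\in B}e^{\beta^\top V}\Big\}.$$

Assumption 1 and Hölder's inequality give $\mathbb E_0\{(1+Y)F\}<\infty$. Here powers of $\|V\|$ multiplying the exponential are absorbed by slightly enlarging $B$.

Let $L^*$ be $\widehat L$ with all nuisance estimates replaced by their limits. Lemma 2 and the mean value theorem give

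$$\nabla\widehat L(\beta_0)=\nabla L^*(\beta_0)+O_p(n^{-1/2}).$$

The imputed terms cancel in expectation because $w$ is the true ratio. By the uniform law of large numbers, $\nabla L^*(\beta_0)=o_p(1)$ and $\nabla^2\widehat L\to\nabla^2L_0$ uniformly on $B$. Lemma 1 gives a unique root $\widehat\beta$ in $B$. The Hessian bounds also give

$$c\|\nabla\widehat L(\beta_0)\|\le\|\widehat\beta-\beta_0\|\le C\|\nabla\widehat L(\beta_0)\|.$$

The root is therefore consistent, and it is root-$n$ consistent exactly when $\sqrt n\,\nabla L^*(\beta_0)$ is tight. If $\mathbb E_0(Y^2e^{2t_0Y})<\infty$, all summands have finite variance and tightness follows.

Conversely, suppose tightness holds. The samples are independent, so the symmetrized target average, multiplied by $\sqrt N$, is tight. We use the standard converse of the central limit theorem: tightness of $N^{-1/2}$ times a sum of i.i.d. symmetric variables implies finite variance. Thus $\nabla\bar f_{\beta_0}$, evaluated at the limiting imputation parameters, is square integrable in the target.

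If $t_0>0$, the inner product of its $x$-component with $\beta_{x,0}$ has absolute value at least $cYe^{t_0Y}$ for large $Y$. This gives the moment condition, which is automatic if $t_0\le0$.

Omitting the imputed terms from this argument proves the assertion about $\widehat\beta_{\rm IW}$, with no condition on $t_0$.

**The case $t_0>\tau$.** Write $\eta=\eta_{y,0}$, so that $w\asymp e^{\eta y}$. Then $\mathbb E_1e^{rY}=\infty$ for $r>\tau+\eta$, which forces $\tau+\eta\ge0$. Choose $\tau<t_1<t_2<t_0$ and put $r_j=t_j+\eta>0$.

Let $\bar F(y)=P_1(Y\ge y)$ and $h(y)=e^{r_1y}\bar F(y)$. The function $h$ is unbounded, since otherwise $\mathbb E_1e^{rY}<\infty$ for every $r<r_1$. Taking near-maximizers of $h$ on $(-\infty,k]$ gives $y_k\to\infty$ with

$$h(y_k)\to\infty,\qquad h(y)\le2h(y_k)\quad\text{for all }y\le y_k.$$

Consequently,

$$\mathbb E_0\{e^{t_2Y}1(Y<y_k)\}\le C\int_{-\infty}^{y_k}e^{r_2y}\bar F(y)\,dy\le Ce^{r_2y_k}\bar F(y_k).$$

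Fix a small $\delta>0$ and take $n=\lceil\delta/\bar F(y_k)\rceil$. The constants below do not depend on $\delta$.

By a union bound and Markov's inequality, with probability at least $1-C\sqrt\delta$, every target outcome is below $y_k$ and $\sum_{i>n}e^{t_2Y_i}\le\sqrt\delta\,e^{r_2y_k}$. On this event,

$$\sum_{i>n}e^{tY_i}\le\sqrt\delta\,e^{(t+\eta)y_k}\qquad\text{for every }t\ge t_2.$$

Independently, with probability tending to $1-e^{-\delta}$, some source outcome is at least $y_k$. By Lemma 2, this observation satisfies $\widehat\omega_ie^{tY_i}\ge ce^{(t+\eta)y_k}$ for every $t\ge t_2$.

Choose $B$ small enough that $\widehat t\ge t_2$ on $B$ with probability tending to one, and $\sup_B\mathbb P_n\widehat\omega e^{\beta^\top V}=O_p(1)$. For small $\delta$, with probability bounded away from zero along the subsequence,

$$\sup_BA\le-c\,e^{r_2y_k}/n\le-c\,h(y_k)/\delta\to-\infty .$$

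The intercept coordinate of (1) reads

$$\mathbb P_NY=\mathbb P_n\widehat\omega e^{\beta^\top V}+A(\beta).$$

Its left side is nonnegative, so it has no solution in $B$ with probability bounded away from zero along this subsequence. ∎

### A.3 Proof of Theorem 2

**Step 1: population quantities.** Assumption 2 implies Assumption 1. The law of $(X,Y)$ given $Z$ is the same in both populations. Also $\tau=0$, because for $t>0$,

$$\mathbb E_0e^{tY}=\mathbb E_0\exp\{(e^t-1)e^{\beta_0^\top V}\}=\infty .$$

Gaussian integration by parts gives

$$\mathbb E\{(X-D_0Z)Y\mid Z\}=\Omega\beta_{x,0}\,\mathbb E(Y\mid Z).$$

Let $v>0$ be the residual variance of the source linear regression of $Y$ on $Z$. It follows that $b=\Omega\beta_{x,0}\mathbb E_1Y/v$, so $t_0>0$. The same identity yields

$$\nabla L_0(\beta^\circ)=\lambda^\circ\bar b,\qquad \bar b=(b^\top,0^\top)^\top,\qquad \lambda^\circ=v\,\mathbb E_0Y/\mathbb E_1Y>0.\tag{3}$$

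By strict concavity, $\beta^\circ$ uniquely maximizes $L_0$ on the half-space $\{b^\top\beta_x\le0\}$. It is also the only point of the bounding hyperplane at which $\nabla L_0$ is a multiple of $\bar b$.

**Step 2: the largest count.** Put $\xi_i=\beta_0^\top V_i$ for all observations, using the unobserved $X_i$ in the target. Each $\xi_i$ is an $\mathcal N(0,\sigma^2)$ variable plus an independent bounded variable. Let $i^*$ be the index of their maximum $\xi^*$, so that $\xi^*=\{\sigma+o(1)\}\sqrt{2\ell}$.

Bernstein's inequality gives $\max_i|Y_i-e^{\xi_i}|\le4(e^{\xi^*}\ell)^{1/2}$ with probability tending to one. Since $e^{\xi^*}$ exceeds every power of $\ell$,

$$\log M=\{\sigma+o(1)\}\sqrt{2\ell},\qquad Y_i/M=e^{\xi_i-\xi^*}+o(1/\ell).$$

We claim that

$$\sum_{i\ne i^*:\,Y_i>M/8}\exp\{-\tfrac34\ell(1-Y_i/M)\}=o(1).\tag{4}$$

Each index in this sum has $e^{\xi_i-\xi^*}>1/9$. Hence $\xi_i>0$ and $1-e^{\xi_i-\xi^*}\ge(\xi^*-\xi_i)/9$. It suffices to bound

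$$T=\sum_{i\ne i^*}e^{-\ell(\xi^*-\xi_i)/12}\,1(\xi_i>0).$$

Let $p_s,F_s$ be the density and distribution function of $\xi$ in population $s$. The Gaussian mixture form gives $|(\log p_s)'(x)|\le C(1+|x|)$. For $x\asymp\sqrt\ell$ and $0\le x'\le x$, it follows that

$$p_s(x')\le p_s(x)e^{C\sqrt\ell(x-x')},\qquad p_s(x)\le C\sqrt\ell\,\{1-F_s(x)\}.$$

The second inequality comes from integrating over $[x,x+\ell^{-1/2}]$.

Given $i^*$ and $\xi^*=x$, the other $\xi_i$ have their original laws truncated at $x$. Therefore

$$\mathbb E(T\mid i^*,\xi^*)\le C\ell^{-1/2}\sum_{s=0}^1n\{1-F_s(\xi^*)\}=O_p(\ell^{-1/2}).$$

The last equality holds because $\xi^*$ is at least the maximum of each sample. This proves (4), which also shows that $i^*$ is the unique index with $Y_i=M$.

The probabilities that $i^*$ lies in the target and in the source are

$$\int Np_0F_0^{N-1}F_1^n\qquad\text{and}\qquad\int np_1F_1^{n-1}F_0^N .$$

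The ratio of the integrands is bounded above and away from zero, as $w$ is. When $w=1$, the ratio equals $N/n$. This proves the assertions about the two probabilities.

**Step 3: the augmentation.** Call an observation *small* if $Y_i\le M/8$. Where $\widehat t\le2\ell/M$, each small observation has $e^{\widehat tY_i}\le n^{1/4}$.

Their total contribution to any entry of $A$, $\nabla A$ or $\nabla^2A$ is then a sum of boundedly many terms $\mathbb P_Ng-\mathbb P_n\widehat\omega g$, with

$$g(y,z)=y^j\min(e^{ty},n^{1/4})\,1(y\le a)\,h(z),\qquad j\le2.$$

Here $t$ is bounded and $a\le e^{2\sigma\sqrt{2\ell}}$ is an integer. The function $h$ belongs to a bounded family that is Lipschitz in a bounded parameter of fixed dimension.

These functions are bounded by $n^{1/4+o(1)}$. By Lemma 2, replacing $\widehat\omega$ by $w$ costs at most $n^{-1/4+o(1)}$. Since $\mathbb E_0g=\mathbb E_1wg$, Hoeffding's inequality on a net of polynomial size bounds the remaining difference by $n^{-1/4+o(1)}$, uniformly in $g$. Small observations therefore contribute $o(1)$ to $A$ and its first two derivatives wherever $\widehat t\le2\ell/M$.

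Put $H(\beta)=\nu_{i^*}e^{\chi_{i^*}(\beta)}$. All $|\nu_i|$ are of order $1/n$, so $|H|\asymp e^{\widehat tM}/n$. Divide $K$ into two regions.

*Region I: $\widehat t\le3\ell/(4M)$.* By (4), observations that are not small contribute $O(M^2n^{-1/4})=o(1)$ to $A$ and its first two derivatives. Thus $A$, $\nabla A$, $\nabla^2A$ and $H$ are all $o(1)$.

*Region II: $\widehat t>3\ell/(4M)$.* By (4), the terms that are neither small nor indexed by $i^*$ have total absolute value $o(|H|)$. Where $\widehat t>2\ell/M$, the small terms also have total absolute value at most

$$Cne^{-7\widehat tM/8}|H|=o(|H|).$$

Let $\widetilde b=(\widehat b^\top,0^\top)^\top$. Then $\nabla\chi_i=Y_i\widetilde b+O(1)$ and $\nabla^2\chi_i=O(1)$. In Region II we obtain

$$A=\{1+o(1)\}H+o(1),\qquad \nabla A=MH\{\bar b+o(1)\}+o(1).\tag{5}$$

If $H>0$, then for any unit vector $u$ and $x=Mu^\top\widetilde b$,

$$u^\top(\nabla^2A)u\ge H(x^2/2-C)-o(1)H(x^2+1)-o(1)\ge-CH-o(1).\tag{6}$$

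**Step 4: location of the roots.** The function $\widehat L_0$ and its first two derivatives converge uniformly on $K$ to those of $L_0$. Region I stays away from $\beta_0$ because $t_0>0$, so it contains no root.

By (5), a root in Region II satisfies

$$\nabla L_0(\beta)=MH(\beta)\{\bar b+o(1)\}+o(1).$$

Thus $MH(\beta)$ is bounded, which implies $0<\widehat t(\beta)\le(\ell+C)/M=o(1)$. Every limit point $(\beta,\lambda)$ of the pairs $(\beta,MH(\beta))$ therefore satisfies $b^\top\beta_x=0$ and $\nabla L_0(\beta)=\lambda\bar b$. By Step 1, uniformly over roots in $K$,

$$\beta=\beta^\circ+o(1),\qquad MH(\beta)=\lambda^\circ+o(1).\tag{7}$$

If $i^*$ is a source index, then $H<0$. This is incompatible with (7), so there is no root.

**Step 5: existence and uniqueness.** Suppose $i^*$ is a target index. Then $H>0$, and throughout $K$,

$$\widehat L=L_0-\{1+o(1)\}H+o(1).$$

Also $\widehat L(\beta^\circ)=L_0(\beta^\circ)+o(1)$, since $\widehat t(\beta^\circ)=0$. A maximizer over $K$ consequently has $H=O(1)$, hence $b^\top\beta_x\le o(1)$. It also has $L_0(\beta)\ge L_0(\beta^\circ)-o(1)$. By Step 1 it converges to $\beta^\circ$, so it is interior and is a root.

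The set $K\cap\{H\le M^{-1/2}\}$ is convex because $\chi_{i^*}$ is convex. It contains all roots by (7). By (6) and the Region I bounds, $\widehat L$ is strictly concave on this set, so the root is unique.

Finally, taking logarithms in (7) gives $M\widehat t(\widehat\beta)=\ell-\log M+O(1)$, which is the stated expansion. ∎

### A.4 Proof of Theorem 3

Write $u=(\beta_x,\alpha)$. For logistic imputation,

$$\widehat L(\beta)=\widehat\zeta^\top\beta-\sum_i\nu_i(u)e^{\theta^\top G_i},\tag{8}$$

where

$$\nu_i(u)=\begin{cases}n^{-1}\widehat\omega_ie^\alpha(X_i-\widehat\pi_i)(e^{\beta_x}-1),&i\le n,\\ N^{-1}e^\alpha\{1+\widehat\pi_i(e^{\beta_x}-1)\},&i>n.\end{cases}$$

Lemma 2 and Chebyshev's inequality give $\|\widehat\zeta-\mathbb E_0(YV)\|\le n^{-1/4}$ with probability tending to one.

On $K_0$, we have $|\nu_i|\le C/n$, and the first two derivatives of $\nu_i$ are $O(|\nu_i|)$. Moreover, $\nu_i<0$ exactly when $i\in\mathcal U$. Since $\max_iY_i=o(\ell)$ and $\pi_i\ge c$,

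$$\log|\nu_i|=-\ell+o(\ell)\qquad(i\in\mathcal U).\tag{9}$$

Put $\mu=\mathbb E_0Y$ and $\Lambda=\mathbb E_0e^{\beta^\top V}=\frac12e^\alpha(1+e^{\beta_x})e^{\|\theta\|^2/2}$. Then

$$\nabla_\theta L_0=-\Lambda\theta,\qquad \partial_\alpha L_0=\mu-\Lambda,\qquad \partial_{\beta_x}L_0=\frac{\mu e^{\beta_{x,0}}}{1+e^{\beta_{x,0}}}-\frac{\Lambda e^{\beta_x}}{1+e^{\beta_x}}.\tag{10}$$

Under exponential tilting by $\beta^\top V$, the variables $X$ and $G$ remain independent, with a Bernoulli and an $\mathcal N(\theta,I)$ law. Hence $cI\preceq-\nabla^2L_0\preceq CI$ on $\Theta$, uniformly in $d$.

**Step 1: only a few terms can be large.** Gaussian concentration gives $\max_i\|G_i\|\le\sqrt d+2\sqrt\ell$ with probability tending to one. If $\kappa>0$, then $d\ge c\ell^2$, and a union bound also gives

$$G_i^\top G_j=d\,1(i=j)+o(d)\qquad\text{uniformly in }i,j.\tag{11}$$

Define $\mathcal O(\beta)=\{i:\theta^\top G_i>\ell/8\}$. If $\kappa=0$, this set is empty throughout $\Theta$.

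If $\kappa>0$ and $\mathcal O(\beta)$ contains $k$ indices for a fixed $k$, then (11) gives $k\ell/8\le R\sqrt{kd}\{1+o(1)\}$. This is impossible for $k>64\kappa$. Thus $|\mathcal O(\beta)|$ is uniformly bounded.

**Step 2: the remaining terms concentrate.** Let $L_S$ denote (8) with the exponential terms indexed by $S$ deleted. We claim that, uniformly on $\Theta$,

$$\|\nabla^kL_S(\beta)-\nabla^kL_0(\beta)\|\le n^{-1/10}\quad\text{for }S=\mathcal O(\beta),\ k=0,1,2.\tag{12}$$

Derivatives here are taken with $S$ held fixed.

Each derivative of a term in (8) is $e^{\theta^\top G_i}$ times a factor of norm at most $n^{-1+o(1)}$. In these derivatives, replace the exponential by $\min(e^{\theta^\top G_i},n^{1/8})$. Including the capped terms from $\mathcal O(\beta)$ changes the sum by at most $n^{-7/8+o(1)}$. Replacing the fitted nuisances by the true ones changes it by at most $n^{-5/24+o(1)}$.

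The resulting source terms have mean zero. Because $(e^x-n^{1/8})_+\le n^{-1/8}e^{2x}$, the mean of the target sum is within $n^{-1/8+o(1)}$ of $\nabla^k\Lambda$.

Restricting each summand to $\|G_i\|\le\sqrt d+2\sqrt\ell$ changes the mean by a smaller amount. Hoeffding's inequality on an $n^{-2}$-net of $\Theta$, of size $e^{O(d\ell)}$, then bounds the deviation by $n^{-3/8+o(1)}$. The capped sums have Lipschitz constants at most $n^{1/8+o(1)}$, so the bound extends to all of $\Theta$. This proves (12).

If $\kappa<1$, each deleted term and its first two derivatives are at most $n^{\sqrt\kappa-1+o(1)}$. Thus $\widehat L$ is uniformly strongly concave on $\Theta$, and its gradient at $\beta_0$ has norm at most $n^{-1/10}$. Lemma 1 proves the theorem in this case. From now on, let $\kappa>1$, so that $R\asymp\ell/\sqrt d$.

**Step 3: every root determines a subset.** For $S\subset\mathcal U$, put

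$$\theta_S=\frac\ell d\sum_{i\in S}G_i,\qquad \beta_S=\big(\beta_{x,0},\ \alpha_0-\tfrac12\|\theta_S\|^2,\ \theta_S\big).$$

Let $\beta\in\Theta$ be a root. Set $S=\mathcal O(\beta)$ and $a_i=-\nu_i(u)e^{\theta^\top G_i}$ for $i\in S$. By (10) and (12),

$$\Lambda\theta=\sum_{i\in S}a_iG_i+O(n^{-1/10}),\qquad \nabla_uL_0=O(\|a\|+n^{-1/10}).\tag{13}$$

The first equation and (11) give $\|a\|=O(\ell/d)=o(1)$. The second equation and (10) then give

$$\Lambda=\mu+O(\ell/d),\quad \beta_x=\beta_{x,0}+O(\ell/d),\quad \alpha=\alpha_0-\tfrac12\|\theta\|^2+O(\ell/d).$$

Take the inner product of the first equation in (13) with $G_i$, for $i\in S$. This yields

$$\Lambda\,\theta^\top G_i=a_id+o(\ell).$$

Since $\theta^\top G_i>\ell/8$, the number $a_i$ is positive and of order $\ell/d$. Hence $S\subset\mathcal U$. By (9),

$$\theta^\top G_i=\log a_i-\log|\nu_i|=\ell+o(\ell).$$

Substituting back gives

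$$a_i=\{\mu+o(1)\}\ell/d,\qquad \|\beta-\beta_S\|=o(\ell/\sqrt d).\tag{14}$$

In particular, $\|\theta\|^2=\{|S|+o(1)\}\ell^2/d$. Since $\|\theta\|\le R$ and $\kappa$ is not an integer, $|S|<\kappa$.

**Step 4: every such subset determines one root.** Fix $S\subset\mathcal U$ with $|S|<\kappa$. All estimates below are uniform in $S$.

Let $B_S$ be the ball of radius $\delta\ell/\sqrt d$ around $\beta_S$. For a sufficiently small fixed $\delta$, it lies in the interior of $\Theta$. By (11), $\mathcal O(\beta)=S$ throughout $B_S$. If $S$ is empty, (12) and Lemma 1 give exactly one root there. It is a strict local maximum within $O(n^{-1/10})$ of $\beta_0$.

For nonempty $S$, define

$$\psi_i(\beta)=\log|\nu_i(u)|+\theta^\top G_i,\qquad F_a(\beta)=L_S(\beta)+\sum_{i\in S}a_i\psi_i(\beta).$$

Since $\widehat L=L_S+\sum_{i\in S}e^{\psi_i}$, the root equation is equivalent to

$$\nabla F_a(\beta)=0,\qquad \psi_i(\beta)=\log a_i\quad(i\in S).\tag{15}$$

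Let $a^\circ$ have all coordinates equal to $\mu\ell/d$. Restrict $a$ to the ball $\mathcal A$ of radius $\delta'\ell/d$ around $a^\circ$, where $\delta'$ is small relative to $\delta$ and $\mu$. By (14), every root with $\mathcal O(\beta)=S$ gives a solution of (15) in $B_S\times\mathcal A$.

On this product set, $W=-\nabla^2F_a$ satisfies $cI\preceq W\preceq CI$. Also, (10) and (12) give

$$\|\nabla F_a(\beta_S)\|\le C\sqrt d\,\|a-a^\circ\|+C\ell/d.$$

By Lemma 1, the first equation in (15) has a unique solution $\beta(a)$ in $B_S$. This solution is interior and depends smoothly on $a$. Moreover, $\|\beta(a^\circ)-\beta_S\|=O(\ell/d)$.

The remaining equations say that $a$ is a critical point of

$$Q_S(a)=F_a\{\beta(a)\}-\sum_{i\in S}(a_i\log a_i-a_i).$$

Let $J$ have rows $\nabla\psi_i^\top$. By (11), $JJ^\top\succeq(d/2)I$. Implicit differentiation therefore gives, on $\mathcal A$,

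$$\nabla^2Q_S=JW^{-1}J^\top-\operatorname{diag}(1/a_i)\succeq(cd-Cd/\ell)I\succeq\tfrac12cd\,I.$$

By (9) and (11), the coordinates of $\nabla Q_S(a^\circ)$ satisfy

$$\psi_i\{\beta(a^\circ)\}-\log a_i^\circ=o(\ell).$$

Lemma 1, applied to $-Q_S$, gives exactly one critical point in $\mathcal A$. Hence exactly one root has $\mathcal O(\beta)=S$. Together with Step 3, this proves the count and the stated locations.

At this root,

$$\nabla^2\widehat L=-W+J^\top\operatorname{diag}(a_i)J.$$

The second matrix has rank $|S|$, and its nonzero eigenvalues are at least $c\ell$. The Hessian therefore has $|S|$ positive eigenvalues, and all others are negative.

**Step 5: the global maximum.** Choose $i\in\mathcal U$, and take $u=(\beta_{x,0},\alpha_0)$ and $\theta=RG_i/\|G_i\|$. Then $\mathcal O(\beta)=\{i\}$, so (9) and (12) give

$$\widehat L(\beta)=n^{\sqrt\kappa-1+o(1)}.$$

On the other hand, throughout $\Theta$,

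$$\widehat L(\beta)\le C+Cn^{-1}\exp\big[\{1+o(1)\}\|\theta\|\sqrt d\big].$$

Every maximizer must therefore have $\|\theta\|\ge\{1-o(1)\}R$. ∎

### A.5 Proof of Theorem 4

Suppose Assumption 1 holds, which covers Assumption 2. By Theorem 1, it suffices to show that $\widehat\beta_{\rm IMP}$ and $\widehat\beta_{\rm WI}$ have the same limit.

Draw $(Y,Z)$ from the target, and draw $X^*$ from $\mathcal N_p(bY+DZ,\Sigma)$. The matrix $\Sigma$ is positive definite by Assumption 1. With $V^*=(X^{*\top},Z^\top)^\top$, define

$$Q(\beta)=\mathbb E(Y\beta^\top V^*-e^{\beta^\top V^*})\in[-\infty,\infty).$$

We have $\|\widehat b-b\|\max_iY_i=o_p(1)$. By Lemma 2, replacing nuisance estimates by their limits multiplies each positive exponential term by $1+o_p(1)$, uniformly in $i$. The law of large numbers, including its version for infinite nonnegative means, shows that both sample criteria converge in probability to $Q(\beta)$ at every $\beta$.

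The function $Q$ is upper semicontinuous and strictly concave on its domain. This domain contains $\{b^\top\beta_x\le0\}$ and so has interior points.

Moreover, $Q(sv)\to-\infty$ as $s\to\infty$ for every $v\ne0$. If $v_x\ne0$, this follows from $P(v^\top V^*>0)>0$. If $v_x=0$, then $Q(sv)=L_0(sv)$, and the upper semicontinuous concave function $L_0$ has a unique maximizer. Thus $Q$ has bounded upper level sets and a unique maximizer.

We now use the following result (Rockafellar and Wets, 1998, 7.17 and 7.32–7.33). Suppose finite concave functions converge on a dense set to an upper semicontinuous concave function whose domain has interior points. If the limit has bounded upper level sets and a unique maximizer, then maximizers of the approximating functions eventually exist and converge to it. Apply this along subsequences that converge almost surely on a countable dense set. Both estimators converge in probability to the maximizer of $Q$.

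Under Assumption 3, $\mathcal O(\beta)$ is empty on the ball of radius $n^{-1/20}$ around $\beta_0$. The proof of (12) applies there to each of the three concave criteria, all of which have population version $L_0$. Lemma 1 places their maximizers within $O(n^{-1/10})$ of $\beta_0$. ∎
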